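# Optimal No-Regret Learning of Contracts and Prices from Payoffs Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who observes only her payoff can learn the best linear contract with $O(\log\log T)$ regret (Dütting et al., 2023). We determine the cost of learning the best *general* bounded contract from the same feedback. With $d+1\ge3$ outcomes and an unrestricted agent, the minimax regret is $\tilde\Theta(T^{(d^2-1)/(d^2+d-1)})$ for deterministic algorithms and $\tilde\Theta(T^{(3d^2-2d-1)/(3d^2+d-2)})$ for randomized ones. If payoffs carry Gaussian noise, it is $\tilde\Theta(T^{(d^2+3d)/(d^2+4d+1)})$. The same rates hold for pricing $d$ divisible goods from revenue alone.

## 1. Introduction

In one dimension, the discontinuities created by a best-responding agent cost a learner almost nothing. The payoff of a single price or a linear contract is one-sided Lipschitz, and Dütting et al. (2023) showed that every such function can be maximized from exact evaluations with $O(\log\log T)$ regret, however many jumps it has.

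Most incentive schemes have several parameters. Suppose a seller posts prices $p\in\mathbb R^d$, buyers respond with a demand vector $D(p)$, and the seller records only the revenue $\langle p,D(p)\rangle$. Revenue is one-sided Lipschitz along each ray from the origin, so it is easy to optimize on a given ray. The difficulty is to choose the ray. The rays that contain an $\epsilon$-optimal point may form a cone of angle only $\epsilon^2$. General contracts have the same structure, with $d$ equal to the number of outcomes minus one.

We find the optimal regret exponent for this problem in every dimension.

**Theorem 1.1** (Restatement of Theorems 3.1 and 5.1)**.** *Fix $d\ge2$. The minimax regret of learning a bounded contract with $d+1$ outcomes, or the prices of $d$ divisible goods, from payoff feedback is $T^{\alpha}$ up to polylogarithmic factors, where $\alpha$ is as follows.*

| Setting | $\alpha$ | $d=2$ | $d=3$ |
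|---|---|---|---|
| Exact payoffs, deterministic algorithms | $\dfrac{d^2-1}{d^2+d-1}$ | $3/5$ | $8/11$ |
| Exact payoffs, randomized algorithms | $\dfrac{3d^2-2d-1}{3d^2+d-2}$ | $7/12$ | $5/7$ |
| Gaussian noise, either kind of algorithm | $\dfrac{d^2+3d}{d^2+4d+1}$ | $10/13$ | $9/11$ |

At $d=1$ the formulas give the known exponents $0$, $0$ and $2/3$. For $d\ge2$ they show two effects that are absent in one dimension. First, randomization helps by a polynomial factor, although the function is fixed and observed exactly. Second, the problem is polynomially harder than maximizing a Lipschitz function of $d$ variables, for which the exponents are $(d-1)/d$ without noise and $(d+1)/(d+2)$ with noise.

Both bounds come from one observation. A thin cone of good prices can occur only where the agent's surplus, a convex function of $p$, is sharply curved. The surplus is never observed, but it is an integral of payoffs along a ray. Our algorithm first reconstructs the surplus to an intermediate accuracy by numerical integration. It then places rays according to the curvature it has found and sweeps them. The lower bounds show that this detour is necessary: the only evidence about where to search may lie at prices that are known to be bad.

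The upper bounds do not depend on the number of actions or buyers. The lower bounds use one agent with a compact, infinite action set. We treat $d$ as a constant and do not restrict computation.

**Organization.** Section 2 defines the model, and Section 3 gives the lower bounds. Section 4 isolates two procedures that act on a single ray, and Section 5 builds the algorithm from them. The appendices contain all remaining proofs.

### 1.1. Applications

**Example 1: Selling several divisible goods.** A seller posts $p\in[0,1]^d$. Each buyer picks a bundle from a compact subset of $[0,1]^d$ to maximize value minus payment. The number of buyers and their valuations are unknown. The seller observes revenue per buyer.

**Example 2: Learning the optimal general contract.** There are $m=d+1$ outcomes with known rewards $r\in[0,1]^m$, and the principal offers payments $t\in[0,1]^m$. The agent has an unknown compact set of actions, each with a cost and an outcome distribution. He maximizes expected payment minus cost, breaking ties in the principal's favor. The principal observes her expected net utility. There may also be many agent types. Our upper bounds hold for every $r$, and our lower bounds use $r=(0,1,\dots,1)$.

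### 1.2. Related Work

Our starting point is the exact-payoff model of Dütting et al. (2023), whose result extends that of Kleinberg & Leighton (2003). Both papers concern a single parameter.

Ho et al. (2014) introduced online learning of general contracts. Zhu et al. (2022) obtained regret $\tilde O(T^{1-1/(2m+1)})$ by running UCB on rays spaced $\epsilon^2$ apart, an algorithm that uses only scalar payoffs. Applied in $d=m-1$ dimensions, their rays give the exponent $1-1/(2d+1)$ with noise. Combined with the sweep of Dütting et al., they give $1-1/(2d-1)$ without noise. We know of no better earlier bounds for payoff feedback. In Theorem 1.1, $1-\alpha$ is about $1/d$ rather than $1/(2d)$.

Ai et al. (2026) proved that the minimax regret is $\tilde\Theta(T^{(d+1)/(d+2)})$ when the principal sees the realized *outcome*. They note that their guarantee does not cover scalar feedback. Our third rate shows that, with additive noise, scalar feedback is strictly harder. We use their reduction to $m-1$ payment differences. Faster rates are known under further assumptions on the agent (Roth et al., 2016; Bacchiocchi et al., 2023; Chen et al., 2024).

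We borrow two tools from other areas. Our cells are a version of the regions of Macbeath (1952). Lemma C.1 is a summed form of the volume-sensitive packing bound of Arya et al. (2020) and follows their idea of passing to polar bodies. The rate $Q^{-3/2}$ for randomized integration of a monotone function from $Q$ values is due to Novak (1992). We prove the forms we need.

## 2. Preliminaries

Put $k=d-1$, and let $|\cdot|$ be the Euclidean norm. Implicit constants depend only on $d$, and $T$ is sufficiently large. We write $A\lesssim B$ for $A\le(\log T)^{O(1)}B$.

**Definition 2.1** (Demand Maps)**.** Let $P\subset\mathbb R^d$ be compact and convex with $0\in P$. A map $D:P\to\mathbb R^d$ is a *demand map* if there is a *surplus function* $u:P\to\mathbb R$ such that
$$B_p(q):=u(q)-u(p)+\langle D(p),q-p\rangle\ge0\qquad\text{for all }p,q\in P.\tag{1}$$

In the PayoffMaximization problem, the learner knows $T$, a set $P$ as above inside the unit ball, and a 1-Lipschitz function $g$ on $P$. A demand map with $|D|\le1$ is unknown. The payoff is
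$$f=g+R,\qquad R(p)=\langle p,D(p)\rangle .$$
In each round the learner queries some $p\in P$ and sees $f(p)$, either exactly or with independent $N(0,1)$ noise. The regret is the expected sum of $f^*-f(p)$ over the $T$ rounds, where $f^*=\sup f$. Appendix A reduces both examples to this problem.

By (1), $u$ is convex and 1-Lipschitz. We normalize $u(0)=0$ and extend $u$ to $\mathbb R^d$ by $u(x)=\min_{p\in P}(u(p)+|x-p|)$. The extension is convex and 1-Lipschitz, and (1) then holds for all $q\in\mathbb R^d$.

**Lemma 2.2.** *Let $p,y\in P$, $s\in[0,1]$ and $\epsilon>0$.*

1. *The function $t\mapsto\langle p,D(tp)\rangle$ is nonincreasing, and $u(sp)-u(p)=\int_s^1\langle p,D(tp)\rangle\,dt$.*
2. *$f(sp)\ge f(p)-2|p-sp|$.*
3. *The point $q=y/(1+\epsilon)$ satisfies $f(q)\ge f(p)-2|q-p|-B_p(y)/\epsilon$.*

*Proof.* Part 1 holds because $-\langle p,D(tp)\rangle$ is a subgradient of the convex function $t\mapsto u(tp)$. It gives $R(sp)\ge sR(p)$, and hence part 2. For part 3, apply (1) twice:
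$$\epsilon R(q)\ge u(q)-u(y)\ge\langle D(p),y-q\rangle-B_p(y)=\epsilon\langle D(p),q\rangle-B_p(y).\qquad\square$$

Part 3 is the familiar conversion of approximate incentives into exact ones (Dütting et al., 2020; Zhu et al., 2022).

**Parameters.** Let $(a,b)$ equal $(1,0)$, $(2/3,0)$ and $(2,2)$ in the three rows of Theorem 1.1. Define $\epsilon$ and $\eta$ by
$$\eta^{-k/2-a}=\eta^{k/2}\epsilon^{-2k-b}=\epsilon T.\tag{2}$$
Then $\eta=\epsilon^{(2k+b)/(k+a)}$. The common value in (2) is $T^{\gamma/(1+\gamma)}$ with $\gamma=\frac{(2k+b)(k+2a)}{2(k+a)}$, which is $T^\alpha$. The ratio $\kappa=\epsilon^2/\eta$ is a negative power of $T$. We round $\epsilon$ and $\sqrt\eta$ to powers of two, so that (2) holds up to constants.

The remaining definitions make sense for any $\eta\in(0,1]$.

**Definition 2.3** (Surrogates)**.** An *$\eta$-surrogate* is a convex 1-Lipschitz function $v$ on $\mathbb R^d$ with $|v-u|\le\eta$. Given $v$, put $\phi=v+|\cdot|^2$ and
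$$K_p=\{x:\ \phi(p+x)+\phi(p-x)-2\phi(p)\le\eta\}.$$
Let $\|\cdot\|_p$ be the norm with unit ball $K_p$. The *height* at $p$ is $h(p)=\eta\max_{|x|\le1}\|x\|_p$.

These regions play the role of the parallelograms of Dütting et al. (2023), with the height bounding the risk of a query. The second difference of $\phi$ lies between $2|x|^2$ and $2|x|+2|x|^2$, so
$$|x|/\sqrt\eta\le\|x\|_p\le4|x|/\eta,\qquad h(p)\ge\sqrt\eta.\tag{3}$$

**Lemma 2.4.** *Let $v$ be an $\eta$-surrogate. In parts 2–4, let $p\in P$ and $q,q'\in P\cap(p+\frac12K_p)$.*

1. *If $p,q\in\mathbb R^d$ and $\|q-p\|_p\le1/8$, then $\frac14\|\cdot\|_p\le\|\cdot\|_q\le4\|\cdot\|_p$.*
2. *$B_p(y)\le5\eta\|y-p\|_p$ for $y\in p+K_p$.*
3. *$|\langle D(q)-D(p),x\rangle|\le10\eta\|x\|_p$ for all $x$, and $|f(q)-f(p)|\le11h(p)$.*
4. *$|(u-v)(q)-(u-v)(q')|\le24\eta\|q-q'\|_p$.*

*Proof.* After subtracting a supporting affine function at $p$, the values of $\phi$ on $p+K_p$ lie in $[0,\eta]$. If $\|q-p\|_p\le1/2$ and $x\in\frac12K_p$, the second difference at $q$ is therefore at most $2\eta$, so $x/2\in K_q$. Thus $\|\cdot\|_q\le4\|\cdot\|_p$. When $\|q-p\|_p\le1/8$ we may exchange $p$ and $q$, which proves part 1.

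For $x\in K_p$, the sum $B_p(p+x)+B_p(p-x)$ is a second difference of $u$, so it is at most $5\eta$. Part 2 follows from the nonnegativity and convexity of $B_p$.

If a convex function varies by at most $C$ on $p+K_p$, its subgradients on $p+\frac12K_p$ have dual norm at most $2C$. Applying this to $B_p$ gives the first claim of part 3, and hence $|f(q)-f(p)|\le2|q-p|+10h(p)\le11h(p)$. Applying it also to the convex function $B_p+v-u$, which varies by at most $7\eta$, gives part 4. $\square$

## 3. An $\tilde\Omega(T^\alpha)$ Lower Bound

**Theorem 3.1.** *In each setting of Theorem 1.1, and in both examples, every algorithm has worst-case regret $\Omega(T^\alpha/\log^2T)$.*

We use the original units of the examples. Thus $[0,1]^d\subseteq P\subseteq[0,2]^d$, $g\le0$, and $g=0$ on $[0,1]^d$. By Lemma A.2, it suffices to specify a convex $u$ near $[0,2]^d$ whose negated subgradients lie in the simplex $\{D\ge0:\sum_jD_j\le1\}$.

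**The base instance.** Let $\rho(x)=4(1-x)$ for $x\le1/2$ and $\rho(x)=1/x$ otherwise. Set
$$u_0(p)=-\frac1{8d}\sum_j\int_0^{p_j}\rho(x)\,dx.$$
Near $[0,2]^d$ this function is strongly convex, and its demands stay away from the boundary of the simplex. Its revenue $R_0$ is at most $1/8$, with equality on $[1/2,1]^d$. If $p_d\le1/4$, then $R_0\le1/8-1/(32d)$.

**Perturbations.** Use the coordinates $s=p_d$ and $\theta=(p_1,\dots,p_k)/p_d$, so that $\theta$ is constant on rays. Write $\kappa=2^{-J}$. A function is *$C$-semiconvex* if adding $C|\cdot|^2$ makes it convex. This property is local and is preserved by maxima.

Call $W(s,\theta)$ *admissible* if it is $O(J)$-Lipschitz and $O(J)$-semiconvex, and vanishes unless $s\ge1/16$ and $\theta\in[3/4,1]^k$. The change of variables is smooth on this set, so both bounds also hold in the variable $p$. Hence $u_0+\tau W$ is a valid instance for $\tau=c_0/J$ with a small constant $c_0$, and its revenue is within $1/(64d)$ of $R_0$. We call this "the instance $W$". Wherever $\partial_sW$ exists, every choice of subgradient gives
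$$R=R_0-\tau s\,\partial_sW.\tag{4}$$

Call $W$ *quiet* if it is differentiable in $s$ and independent of $s$ for $s\ge1/4$. An admissible quiet instance has $f^*=1/8$. Call a query *expensive* if $s\le1/4$. In a quiet instance, only expensive queries reveal anything about $W$, and each costs regret at least $1/(64d)$.

**Creases and bumps.** Partition $[3/4,1]^k$ into $\Theta(\eta^{-k/2})$ cubes of side $\sqrt\eta$. In each cube $\nu$, rescale $\theta$ to $y\in[0,1]^k$. Fix a smooth $\chi\ge0$ that is supported inside $(0,1)^k$ and equals 1 on $[1/8,7/8]^k$. Consider all triples $\omega=(\nu,z,s^*)$ with
$$z\in(\kappa\mathbb Z)^k\cap[1/4,3/4]^k,\qquad s^*\in\epsilon\mathbb Z\cap[3/4,7/8].$$
The *box* of $\omega$ is $\{\theta\in\nu,\ \|y-z\|_\infty<\kappa/2,\ |s-s^*|<\epsilon/2\}$. The boxes are disjoint subsets of $[1/2,1]^d$. By (2), their number is
$$M=\Theta(\eta^{-k/2}\kappa^{-k}\epsilon^{-1})=\Theta(\epsilon^bT).$$

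An admissible quiet $W$ has a *crease* at $(\nu,z)$ if $W-\eta\|y-z\|_1$ is $O(J)$-semiconvex on $\{s\ge1/4,\ \theta\in\nu,\ y\in[1/8,7/8]^k\}$. Fix a nonzero smooth $\psi:\mathbb R\to[0,1/4]$ supported in $[-1/4,1/4]$. Define the *bump* on $\nu$, extended by zero, as
$$\Psi_\omega=\Big(\epsilon^2\psi\big((s-s^*)/\epsilon\big)-\eta\|y-z\|_1\Big)_+ .$$

**Lemma 3.2.** *If $W$ has a crease at $(\nu,z)$, then $W+\Psi_\omega$ is admissible. Outside the box of $\omega$, its payoffs equal those of $W$, and every query costs regret $\Omega(\epsilon/J)$.*

*Proof.* The bump is $O(1)$-Lipschitz and is supported inside the box. Near the box,
$$W+\Psi_\omega=(W-\eta\|y-z\|_1)+\max\big\{\eta\|y-z\|_1,\ \epsilon^2\psi((s-s^*)/\epsilon)\big\},$$
which is $O(J)$-semiconvex. On the ray $y=z$, (4) gives the payoff $1/8-\tau s\epsilon\psi'$, which reaches $1/8+\Omega(\epsilon/J)$. Outside the box, payoffs are at most $1/8$. $\square$

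The simplest crease is
$$W=\eta A(s)\chi(y)\|y-z\|_1\quad\text{on }\nu,\qquad W=0\quad\text{elsewhere}.\tag{5}$$
Here $A$ rises from 0 to 1 on $[1/8,1/4]$ and is constant on either side, $|A'|=O(1)$, and $A'$ is $O(1/\eta)$-Lipschitz. Expanding $\|y-z\|_1$ as a maximum over signs writes $W$ as a maximum of functions whose gradients in $(s,\theta)$ are bounded and $O(1)$-Lipschitz. So $W$ is admissible, and it has a crease at $(\nu,z)$.

In all three lower bounds we examine only the first $T'=\lfloor cT\rfloor$ rounds, for a small constant $c>0$.

*Proof of Theorem 3.1 for deterministic algorithms with exact payoffs.* Run the algorithm on $W=0$. If its regret exceeds $c\eta^{-k/2-1}$, we are done by (2). Otherwise at least half of the cubes receive at most $1/\eta$ expensive queries each. These cubes contain at least $M/2>T'$ boxes, so one such box, $\omega=(\nu,z,s^*)$, is never queried.

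Let $\Sigma\subset[1/8,1/4]$ consist of the endpoints, the multiples of $\eta$, and the values of $s$ queried with $\theta\in\nu$. It has $O(1/\eta)$ points. On this interval, $\operatorname{dist}(s,\Sigma)$ is at most $\eta$, and its integral is $\Omega(\eta)$ by Cauchy–Schwarz. We may therefore take $A'$ proportional to this distance in (5). By (4), the instance $W+\Psi_\omega$ answers all $T'$ queries as $W=0$ does. By Lemma 3.2, the regret on it is $\Omega(\epsilon T/J)$. $\square$

A randomized algorithm would detect the crease (5) cheaply. In Appendix B we conceal it behind random walks at all $J$ spatial scales. That appendix also treats noisy payoffs.

## 4. Algorithmic Warmup

The algorithm uses two procedures on a single ray. One measures changes in surplus, and the other searches for a high payoff.

### 4.1. Integrating Along a Ray

By Lemma 2.2, a change in surplus along a ray is the integral of a monotone function that payoff queries can evaluate.

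**Lemma 4.1** (cf. Novak, 1992)**.** *Let $G$ be monotone on $[0,1]$ with $|G(1)-G(0)|\le\eta$. The Riemann sum with $Q$ equal steps estimates $\int G$ within $\eta/Q$. There is also a randomized estimator that uses $O(Q)$ evaluations and whose error is a sum of $O(Q)$ independent centered variables, each bounded by $\eta/Q^2$.*

*Proof.* The first claim follows by telescoping. For the second, start with $[0,1]$ and bisect any interval whose length times the variation of $G$ on it exceeds $\eta/Q^2$. At depth $j$, at most $\min(2^j,Q^22^{-j})$ intervals are bisected, which is $O(Q)$ in total. Estimate the integral over each final interval from one uniform sample. $\square$

### 4.2. Sweeping a Segment

Suppose payoffs are exact, and let $\hat f$ be the best one seen so far. The following *$\zeta$-sweep* of a segment $S$ of a ray adapts Algorithm 1 of Dütting et al. (2023). Start at the end nearer the origin. Query the current point $q$, update $\hat f$, and move outward a distance $(\hat f-f(q)+\zeta)/2$. Stop upon leaving $S$.

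**Lemma 4.2.** *After the sweep, $\sup_Sf\le\hat f+\zeta$. If $f^*-\hat f\le20\zeta$ at the start, the sweep incurs regret at most $40\operatorname{length}(S)+f^*-\inf_Sf$.*

*Proof.* By Lemma 2.2, $f$ grows outward at rate at most 2, so every skipped point has payoff at most $\hat f+\zeta$. Each query costs at most 40 times the length of the following step. All steps but the last stay in $S$. $\square$

## 5. A Two-Stage Algorithm

**Theorem 5.1.** *In each setting of Theorem 1.1, Algorithm 1 solves PayoffMaximization with regret $\lesssim T^\alpha$. It uses randomness only in the second setting.*

Put $\delta=1/\log^2T$ and $\beta=\delta/20$. Given a surrogate, choose a maximal family $p_1,\dots,p_N\in P$ for which the sets $p_i+\beta K_{p_i}$ are disjoint. It is finite by (3). We abbreviate $K_i=K_{p_i}$, $\|\cdot\|_i=\|\cdot\|_{p_i}$ and $h_i=h(p_i)$. The *cells* and their *weights* are
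$$C_i=P\cap(p_i+\delta K_i),\qquad w_i=\min(1,\sqrt\eta/|p_i|)\ge\sqrt\eta .$$

**Algorithm 1** Integrate, Then Search

1. Start with the 1-surrogate $v=\operatorname{dist}(\cdot,P)$.
2. Halve the error of $v$ by Theorem 5.3 until it reaches the value $\eta$ of (2).
3. Spend the remaining rounds on the search of Theorem 5.4.

The analysis consists of three results. The first two hold for every $\eta\in[T^{-2},1]$.

**Theorem 5.2.** *The cells cover $P$. Moreover, $N\lesssim\eta^{-d/2}$, $\sum_ih_i\lesssim\eta^{-k/2}$ and $\sum_iw_i\lesssim\eta^{-k/2}$.*

**Theorem 5.3.** *Given an $\eta$-surrogate, one can find an $\eta/2$-surrogate with $\lesssim\eta^{-k/2-a}$ queries. The procedure always succeeds in the first setting, and succeeds with probability at least $1-T^{-2}$ in the others.*

**Theorem 5.4.** *Given an $\eta$-surrogate with $\eta$ as in (2), a deterministic search incurs regret $\lesssim\epsilon T$.*

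Together they prove Theorem 5.1. Each query costs $O(1)$ regret and the bounds of Theorem 5.3 form a geometric series, so step 2 costs $\lesssim\eta^{-k/2-a}$. Its failure contributes $O(1)$ in expectation. Step 3 costs $\lesssim\epsilon T$. Both terms are $\lesssim T^\alpha$ by (2). We outline the three proofs here and give them in full in Appendix C.

*Proof Sketch of Theorem 5.2.* A cell of small volume occupies a large volume in the space of gradients. A tall cell uses much of the available increase in slope along the lines that cross it. Cauchy–Schwarz combines these two constraints. $\square$

*Proof Sketch of Theorem 5.3.* We cannot afford a separate ray from every cell to the origin. Within a cell, however, the old surrogate lets us change rays with very little error. We build a network in which each cell is crossed only polylogarithmically often and reaches the origin after $O(\log T)$ changes of ray. $\square$

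*Proof Sketch of Theorem 5.4.* In each cell, $O(\kappa^{-k})$ short segments contain a nearly best point. Sweeping one costs about the height of the cell, for a total of $\kappa^{-k}\sum_ih_i$. With noise, we run UCB on the segments. $\square$

## A. Contracts and Prices Define Demand Maps

**Lemma A.1.** *After rescaling by constants, both examples are instances of PayoffMaximization.*

*Proof.* For prices, take $g=0$, let $u$ be the average buyer surplus, and let $D$ be the average bundle. Inequality (1) holds because a buyer facing $q$ can still choose the bundle he chose at $p$.

For contracts, number the outcomes $0,\dots,d$ and put $p_j=(r_j-t_j)-(r_0-t_0)$. The resulting set $P$ of vectors $(p_1,\dots,p_d)$ is compact and convex. It lies in $[-2,2]^d$ and contains 0, which comes from $t=r$. For an action with distribution $F$ and cost $c$, write $D=(F_1,\dots,F_d)$. The principal and the agent receive, respectively,
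$$(r_0-t_0)+\langle p,D\rangle\qquad\text{and}\qquad\langle r,F\rangle-c-\langle p,D\rangle-(r_0-t_0).$$
The agent thus behaves as a buyer with value $\langle r,F\rangle-c$ for the bundle $D$. So (1) holds, also after averaging over types.

Put $g(p)=\min_{0\le j\le d}(r_j-p_j)$, where $p_0=0$. The principal's payoff is then $f(p)-\min_jt_j$. She loses neither payoff nor information by using only contracts with $\min_jt_j=0$, and there is exactly one such contract for each $p\in P$. $\square$

For $r=(0,1,\dots,1)$ we have $[0,1]^d\subseteq P\subseteq[0,2]^d$ and $g=\min(0,1-\max_jp_j)$, as Section 3 requires.

**Lemma A.2.** *Let $u$ be convex on a neighborhood of $[0,2]^d$, with negated subgradients in $\{D\ge0:\sum_jD_j\le1\}$. In both examples there is an agent whose best responses at each $q\in P$ satisfy $-D\in\partial u(q)$.*

*Proof.* Create an action for each pair $(p,D)$ with $p\in[0,2]^d$ and $-D\in\partial u(p)$. These pairs form a compact set. The action has bundle $D$ and value $u(p)+\langle p,D\rangle$. At prices $q$ it yields $u(p)-\langle D,q-p\rangle\le u(q)$. Equality is attained at $p=q$, and it always implies $-D\in\partial u(q)$.

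For a buyer, add a constant to all values so that buying nothing is never optimal. For a contract, use the distribution $(1-\sum_jD_j,D)$. Let the cost be the expected reward minus the value, shifted so that the least cost is zero. $\square$

## B. Missing Proofs from Section 3

Let $n_{\mathrm{exp}}$ be the number of expensive queries in the first $T'$ rounds.

*Proof of Theorem 3.1 for noisy payoffs.* Fix a smooth $A$ in (5). Let $\mathbb P_0$ be the law of the run on the base instance, and $\mathbb P_\omega$ its law on $W+\Psi_\omega$. The two payoff functions differ by $O(\eta)$ on expensive queries in $\nu$. They differ by $O(\epsilon)$ in the box, where both one-sided $s$-derivatives of $\Psi_\omega$ are $O(\epsilon)$. They agree elsewhere. By the chain rule,
$$\frac1M\sum_\omega\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)=O\big(\eta^{k/2+2}\,\mathbb E_0n_{\mathrm{exp}}+\epsilon^2T'/M\big).$$
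We may assume that the regret on the base instance is at most $c\eta^{-k/2-2}$. The right side is then $O(c)$.

At most two boxes can receive half of the queries. By Pinsker's inequality, there is therefore an $\omega$ for which, with $\mathbb P_\omega$-probability at least $1/2$, at least half of the queries miss its box. Lemma 3.2 gives regret $\Omega(\epsilon T/J)$. $\square$

*Proof of Theorem 3.1 for randomized algorithms with exact payoffs.* In this setting $2^J=1/\kappa=\Theta(\eta^{-2/(3k)})=O(\eta^{-2/3})$.

**Step 1: Expanding the crease.** For $0\le j<J$ and $0\le i<2^j$, let
$$H_{j,i}(y)=\big(\min\{2^jy-i,\ i+1-2^jy\}\big)_+ .$$
For $y\in[0,1]$ and $z\in2^{-J}\mathbb Z\cap[0,1]$, we have the Faber–Schauder expansion
$$V(z,y):=|y-z|-z-(1-2z)y=-\sum_{j,i}2^{1-j}H_{j,i}(z)H_{j,i}(y).\tag{6}$$
Indeed, $V(z,\cdot)$ vanishes at 0 and 1 and is linear between multiples of $2^{-J}$. On the support of $H_{j,i}$, its midpoint value minus the average of its endpoint values is $-2^{-j}H_{j,i}(z)$.

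**Step 2: Random instances.** Put
$$\Lambda=\log T,\qquad\eta_j=4^{-j}\eta,\qquad n_j=\lceil\eta_j^{-2/3}\rceil,\qquad\sigma_j=\frac{\eta_j}{\Lambda\sqrt{n_j}}.$$
Split $[1/8,1/4]$ into $n_j$ equal slots. Let $S_{j,t}(s)$ rise smoothly from 0 to 1 within slot $t$, with first and second derivatives $O(n_j)$ and $O(n_j^2)$. Let $A_0(s)$ rise smoothly from 0 to 1 on $[1/16,1/8]$. Let $\Gamma$ be the 1-periodic function that equals $x(1-x)$ on $[0,1]$.

Each cube has its own signs $\xi_{l,j,i,t}\in\{\pm1\}$, where $1\le l\le k$. On that cube, set
$$X_{l,j,i}(s)=\sigma_j\sum_t\xi_{l,j,i,t}S_{j,t}(s),$$
$$Y_l(s,y)=\sum_{j<J}\Big(A_0(s)\,\eta_j\,\Gamma(2^{j+1}y)+\sum_iX_{l,j,i}(s)H_{j,i}(y)\Big),\qquad W_\xi=\chi(y)\sum_lY_l(s,y_l).$$
Every $W_\xi$ is quiet. Under $\mathbb P_0$, the signs are independent and fair. Under $\mathbb P_{\nu,z}$ they are still independent, but those in cube $\nu$ have means
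$$\mu_{l,j,i}=-\frac{\eta\,2^{1-j}H_{j,i}(z_l)}{\sigma_jn_j},\qquad\text{so that}\qquad|\mu_{l,j,i}|\le\Lambda(2^j\eta)^{1/3}\le\tfrac12.\tag{7}$$
Call $\xi$ *typical* for either law if $|X_{l,j,i}(s)-\mathbb EX_{l,j,i}(s)|\le\eta_j$ for all cubes, indices and $s$. It suffices to check this at slot endpoints, which involves $T^{O(1)}$ partial sums. By Hoeffding's inequality, each fails with probability at most $2e^{-\Lambda^2/2}$. So $\xi$ is typical with probability at least $1-1/T$.

**Step 3: Typical instances are admissible.** Let $A(s)$ rise linearly from 0 to 1 on $[1/8,1/4]$. Then $|\sum_tS_{j,t}-n_jA|\le1$. By (6) and (7), typical signs under $\mathbb P_{\nu,z}$ give
$$Y_l(s,y)=\eta A(s)V(z_l,y)+\tilde Y_l(s,y)\quad\text{on }\nu.\tag{8}$$
Here $\tilde Y_l$ has the same form as $Y_l$, with coefficients $|\tilde X_{l,j,i}|\le2\eta_j$ that vanish for $s\le1/8$. In the other cubes, and under $\mathbb P_0$, (8) holds without the term involving $V$.

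At each multiple of $2^{-j-1}$, the slope of $\eta_j\Gamma(2^{j+1}y)$ jumps up by $4\cdot2^j\eta_j$. The slope of $\sum_i\tilde X_{l,j,i}H_{j,i}$ jumps only at these points, and by at most this amount. Hence all kinks of $\tilde Y_l$ and $Y_l$ are convex.

Between kinks, (8) gives
$$|Y_l|+|\partial_yY_l|=O(\eta),\qquad|\partial_y^2Y_l|=O(J\eta).$$
Since $2^j\sigma_jn_j=O(\sqrt\eta)$ and $\sigma_jn_j^2=O(1)$, the definition of $Y_l$ gives
$$|\partial_sY_l|+|\partial_s\partial_yY_l|=O(J\sqrt\eta),\qquad|\partial_s^2Y_l|=O(J).$$
Recall that $\partial_\theta=\eta^{-1/2}\partial_y$. The continuous function $W_\xi$ therefore has first and second derivatives $O(J)$ off finitely many hyperplanes. Across these hyperplanes its normal derivative jumps upward, because $\chi\ge0$. So $W_\xi$ is admissible. The same argument applied to $\sum_l\tilde Y_l$ for $s\ge1/4$ shows that, under $\mathbb P_{\nu,z}$, it has a crease at $(\nu,z)$.

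**Step 4: The crease is hidden.** Run the algorithm on the payoffs (4) of $W_\xi$, with no bump. For atypical signs, extend its behavior arbitrarily if necessary. The answer to an expensive query depends on at most one sign for each pair $(l,j)$. Other answers depend on no signs. Include these revealed signs and the algorithm's random seed in the transcript.

The divergence from a fair sign to one of mean $\mu$ is at most $\mu^2$ when $|\mu|\le1/2$. A given sign at level $j$ is biased for an $O(\eta^{k/2}2^{-j})$ fraction of the pairs $(\nu,z)$. By the chain rule and (7), the divergence from the transcript law under $\mathbb P_0$ to that under $\mathbb P_{\nu,z}$, averaged over $(\nu,z)$, is at most
$$O\Big(\mathbb E_0n_{\mathrm{exp}}\sum_j\eta^{k/2}2^{-j}\Lambda^2(2^j\eta)^{2/3}\Big)=O\big(\Lambda^2\eta^{k/2+2/3}\,\mathbb E_0n_{\mathrm{exp}}\big).$$

We may assume that the worst-case regret $\mathrm{Reg}$ is at most $c\eta^{-k/2-2/3}/\Lambda^2$. Since $\mathbb E_0n_{\mathrm{exp}}\le64d\,\mathrm{Reg}+1$, Pinsker's inequality bounds the average total variation distance by $1/8$. Under $\mathbb P_0$, a uniformly chosen box is queried with probability at most $T'/M\le1/8$.

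Hence for some $\omega=(\nu,z,s^*)$, with $\mathbb P_{\nu,z}$-probability at least $1/2$, the signs are typical and the box is never queried. On this event the run on $W_\xi+\Psi_\omega$ is the same. By Lemma 3.2 and averaging over $\xi$, some valid instance has regret $\Omega(\epsilon T/J)$. $\square$

## C. Missing Proofs from Section 5

We use John's theorem: for every convex body $Y\subset\mathbb R^n$ there are a point $z$ and a centered ellipsoid $E$ with $z+E\subseteq Y\subseteq z+nE$. If $Y=-Y$, one may take $z=0$ and replace $n$ by $\sqrt n$. In particular, a symmetric body $K$ and its polar $K^\circ$ satisfy $\operatorname{vol}K\cdot\operatorname{vol}K^\circ=\Omega(1)$.

The next lemma is stated in dimension $n\le d$. We will also apply it to the restriction of $\phi$ to a line, which has the same form up to an additive constant.

**Lemma C.1.** *Let $\phi=v+|\cdot|^2$ on $\mathbb R^n$, with $v$ convex and 1-Lipschitz. Suppose $|p_i|\le2$, $0<\beta\le1$, and the sets $p_i+\beta K_i$ are disjoint. Then $\sum_i1/\operatorname{vol}K_i=O(\beta^{-n}\eta^{-n})$, and the number of points is $O(\beta^{-n}\eta^{-n/2})$.*

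*Proof.* Let
$$Y_i=\{z:\ \phi(q)\ge\phi(p_i)+\langle z,q-p_i\rangle-\eta\ \text{ for all }q\}.$$
This is a compact convex subset of the ball of radius 7. We first show that $Y_i-Y_i\supseteq\frac\eta2K_i^\circ$.

Subtracting an affine function from $\phi$ only translates $Y_i$, so for this step assume $\phi\ge0=\phi(p_i)$. Let $\|x\|_i=1$. After possibly changing the sign of $x$, we have $\phi(p_i+x)\ge\eta/2$. A subgradient $z$ at $p_i+x$ then satisfies $\mu:=\langle z,x\rangle\ge\eta/2$ and $\phi(q)\ge\langle z,q-p_i\rangle-\mu$. As $\phi\ge0$, both $0$ and $\eta z/(2\mu)$ lie in $Y_i$. So $\langle\cdot,x\rangle$ varies by at least $\eta/2$ on $Y_i$, which proves the inclusion.

By John's theorem, $Y_i\supseteq z_i+\frac\eta{4n}K_i^\circ$ for some $z_i$. Put $Z_i=z_i+\frac\eta{8n}K_i^\circ$. For $z\in Z_i$, the function $\phi_z=\phi-\langle z,\cdot\rangle$ satisfies
$$\phi_z(q)\ge\phi_z(p_i)+\tfrac\eta{8n}\|q-p_i\|_i-\eta\qquad\text{for all }q.\tag{9}$$

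Suppose $z\in Z_i\cap Z_j$. By (9) for $j$, we have $\phi_z(p_j)\le\inf\phi_z+\eta$. The definition of $K_j$ then gives $\phi_z\le\inf\phi_z+3\eta$ on $p_j+K_j$. By (9) for $i$, it follows that $p_j+K_j\subseteq p_i+32nK_i$.

Among the indices with $z\in Z_i$, choose one that minimizes $\operatorname{vol}K_i$. Disjointness shows that there are at most $(32n/\beta)^n$ such indices. Hence $\sum_i\operatorname{vol}Z_i=O(\beta^{-n})$, which gives the first claim. The second follows from $\sum_i\operatorname{vol}K_i=O(\beta^{-n})$ and Cauchy–Schwarz. $\square$

*Proof of Theorem 5.2.* Let $p\in P$. By maximality, $p+\beta K_p$ meets some $p_i+\beta K_i$. Applying Lemma 2.4(1) at a common point gives $\|\cdot\|_i\le16\|\cdot\|_p$. So $\|p-p_i\|_i\le17\beta\le\delta$, and the cells cover $P$. Lemma C.1 gives $N\lesssim\eta^{-d/2}$ and
$$\sum_i1/\operatorname{vol}K_i\lesssim\eta^{-d}.\tag{10}$$

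Fix a unit vector $e$ and a line parallel to it. Whenever the line meets $p_i+\frac\beta2K_i$, choose a point $q_i$ of the intersection. By Lemma 2.4(1), the set $q_i+\frac\beta8K_{q_i}$ lies in $p_i+\beta K_i$, so these sets are disjoint. Lemma C.1 on the line shows that the sum of $\|e\|_i\le4\|e\|_{q_i}$ over these indices is $\lesssim1/\eta$.

No chord of $K_i$ parallel to $e$ is longer than $2/\|e\|_i$. So the projection of $K_i$ along $e$ has volume at least $\|e\|_i\operatorname{vol}K_i/2$. Integrating over all parallel lines gives
$$\sum_i\|e\|_i^2\operatorname{vol}K_i\lesssim1/\eta .$$
By (10) and Cauchy–Schwarz, $\sum_i\eta\|e\|_i\lesssim\eta^{-k/2}$. Summing over an orthonormal basis bounds $\sum_ih_i$.

Finally, (3) gives $w_i^2\le4\min(1,\eta/|x|^2)$ for $x\in p_i+\beta K_i$. Since $d\ge2$,
$$\sum_iw_i^2\operatorname{vol}K_i\lesssim\int_{|x|\le2}\min(1,\eta/|x|^2)\,dx\lesssim\eta .$$
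By (10) and Cauchy–Schwarz, $\sum_iw_i\lesssim\eta^{-k/2}$. $\square$

*Proof of Theorem 5.3.*

**Step 1: Chains.** For each $i$, define a *chain* of *marks* starting at $x_0=p_i$. While $\|x_t\|_{x_t}>2\delta$, put
$$x_{t+1}=(1-\lambda_t)x_t,\qquad\lambda_t=\delta/\|x_t\|_{x_t}<1/2 .$$
The segment from $x_t$ to $x_{t+1}$ is a *link*. By (3) its length is at least $\delta\eta/4$, so the chain ends. Chains have four properties.

(a) A chain has at most 9 marks in any cell $C_i$. Indeed, a link that starts there has $\|\cdot\|_i$-length at least $\delta/4$, and the cell has diameter at most $2\delta$.

(b) A chain has $\lesssim\eta^{-1/2}$ marks. To see this, cover its segment by one-dimensional cells constructed in the same way. Lemma C.1 bounds their number, and the argument for (a) applies to each.

(c) Along a chain, $\sum_t\lambda_t\le\sum_t\ln(|x_t|/|x_{t+1}|)\le\ln(4/(\delta\eta))=O(\log T)$.

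(d) If $x_t\in C_i$, then $\lambda_t\le w_i$. This is clear when $|p_i|\le\sqrt\eta$. Otherwise $|x_t|\ge|p_i|/2$, and (3) gives $\lambda_t\le\delta\sqrt\eta/|x_t|\le w_i$.

**Step 2: A sparse network.** Let $n_i\in[1,N]$ be the number of chains with a mark in $C_i$. Call $j(i)=\lfloor\log_2n_i\rfloor$ the *level* of the cell. For each $0\le j\le\log_2N$, form a set $\Theta_j$ by including each chain independently with probability $\min(1,2^{-j}\ln(4N))$. With probability at least $3/4$, every cell $C_i$ contains a mark of some chain in $\Theta_{j(i)}$.

A link is *active at level $j$* if its chain is in $\Theta_j$ and its starting mark lies in no cell of level above $j$. Give each active link–level pair the weight of some cell containing that mark. By (a), the expected total weight is at most
$$\sum_i9w_in_i\sum_{j\ge j(i)}2^{-j}\ln(4N)\le36\ln(4N)\sum_iw_i\lesssim\eta^{-k/2}.$$
By Markov's inequality, some choice of the sets $\Theta_j$ serves every cell and has total weight $\lesssim\eta^{-k/2}$. Fix one. This choice depends only on $v$ and $P$, so it requires neither queries nor randomness. Weights are at least $\sqrt\eta$, so there are $\lesssim\eta^{-d/2}$ active pairs. By (d), their values of $\lambda$ sum to $\lesssim\eta^{-k/2}$.

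**Step 3: Walks to the origin.** From $p_i$, jump to a mark in $C_i$ of a chain in $\Theta_{j(i)}$. Follow that chain as long as its links are active at level $j(i)$. If the walk reaches a cell of higher level, repeat the procedure from the current point with that cell. If it reaches the last mark, jump to 0.

Levels increase, so the walk makes $O(\log T)$ jumps and uses no active pair twice. By (b) and (c), it uses at most $L\lesssim\eta^{-1/2}$ links, and their values of $\lambda$ sum to $\lesssim1$.

Estimate the change of $u$ across each jump by the change of $v$. By Lemma 2.4(4), each error is at most $48\delta\eta$. For an arbitrary $p\in C_i$, begin with one more jump from $p$ to $p_i$. The total error from jumps is $O(\delta\eta\log T)\le\eta/8$.

**Step 4: Integration.** The change of $u$ along a link from $x$ to $(1-\lambda)x$ is $\int_0^1G$, where
$$G(t)=\langle\lambda x,D((1-\lambda t)x)\rangle=\frac{\lambda}{1-\lambda t}\,(f-g)\big((1-\lambda t)x\big).$$
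The function $G$ is monotone, and it varies by at most $10\delta\eta\le\eta$ by Lemma 2.4(3). We estimate this integral separately for each active pair, using Lemma 4.1.

*Exact payoffs, deterministic algorithm.* Use Riemann sums with $16L$ steps. The error along a walk is at most $\eta/16$. The number of queries is $\lesssim\eta^{-d/2}L\lesssim\eta^{-k/2-1}$.

*Exact payoffs, randomized algorithm.* Use the randomized estimator with parameter $Q$. By Hoeffding's inequality and a union bound, with probability at least $1-T^{-2}$ the error on all $N$ walks is $O(\eta Q^{-2}\sqrt{LQ\log T})$. This is at most $\eta/8$ for some $Q\lesssim\eta^{-1/6}$. The number of queries is $\lesssim\eta^{-d/2-1/6}=\eta^{-k/2-2/3}$.

*Noisy payoffs.* Use Riemann sums with $16L+\lceil\lambda Q\rceil$ steps. The bias along a walk is at most $\eta/16$. Each evaluation of $G$ has standard deviation at most $2\lambda$, so a link contributes variance at most $4\lambda/Q$. The noise along a walk is thus Gaussian with variance $\lesssim1/Q$. For some $Q\lesssim\eta^{-2}$, it is at most $\eta/16$ in absolute value on all walks with probability at least $1-T^{-2}$. The number of queries is $\lesssim\eta^{-k/2-1}+Q\eta^{-k/2}\lesssim\eta^{-k/2-2}$.

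**Step 5: The new surrogate.** Since $u(0)=0$, the walks give a function $\hat u$ with $|\hat u-u|\le\eta/4$ on $P$. Let $v'$ be the largest convex 1-Lipschitz function on $\mathbb R^d$ with $v'\le\hat u+\eta/4$ on $P$. The function $u$ meets these conditions, so $v'\ge u$. Also, for every $x$,
$$v'(x)\le\min_{p\in P}\big(u(p)+\eta/2+|x-p|\big)=u(x)+\eta/2 .\qquad\square$$

*Proof of Theorem 5.4.*

**Step 1: Segments.** For $x\in P$, let $S(x)$ be the part of $[0,x]$ within distance $3\sqrt\eta$ of $x$. We construct a set $X_i\subseteq C_i$ of size $O(\kappa^{-k})$ such that
$$\max_{x\in X_i}\ \sup_{S(x)}f\ \ge\ \sup_{C_i}f-9\epsilon.\tag{11}$$

By John's theorem, there is a Euclidean norm with $|\cdot|_E\le\|\cdot\|_i\le\sqrt d\,|\cdot|_E$. Put $\Delta=|p_i|_E+1$. Every nonzero $p\in C_i$ has $|p|_E\le\Delta$, and the directions $p/|p|_E$ lie in a spherical cap of radius $O(1/\Delta)$. Cover this cap by $O(\kappa^{-k})$ closed sets of diameter at most $\kappa/(4\sqrt d\,\Delta)$. For each set, consider the points of $C_i$ with direction in it, and put one of largest $E$-norm into $X_i$ if there are any. Add 0 if $0\in C_i$.

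Let $p\in C_i$ be nonzero, and let $x$ be the point chosen for a set containing its direction. The point $y=(|p|_E/|x|_E)\,x$ lies on $[0,x]$ and satisfies $\|y-p\|_p\le4\|y-p\|_i\le\kappa$. By (3) and Lemma 2.4(2),
$$|y-p|\le\kappa\sqrt\eta\le\epsilon,\qquad B_p(y)\le5\epsilon^2 .$$
The point $q=y/(1+\epsilon)$ is within $2\epsilon$ of $p$, so it lies in $S(x)$. Lemma 2.2(3) gives $f(q)\ge f(p)-9\epsilon$. This proves (11).

**Step 2: Exact payoffs.** First query all the points $p_i$ and $p_i/(1+\sqrt\eta)$. This costs $O(N)\lesssim\eta^{-d/2}\lesssim\epsilon T$. For $p\in C_i$ we have $\|p_i-p\|_p\le1$, so Lemmas 2.4(2) and 2.2(3) give
$$f\big(p_i/(1+\sqrt\eta)\big)\ge f(p)-9\sqrt\eta .$$
Hence $\hat f\ge f^*-9\sqrt\eta$.

Discard every cell with $f(p_i)+11h_i<\hat f$. By Lemma 2.4(3), such a cell contains no point better than $\hat f$. On a segment $S(x)$ of a remaining cell, Lemmas 2.2(2) and 2.4(3) give
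$$f\ge f(x)-6\sqrt\eta\ge f(p_i)-17h_i\ge f^*-37h_i .$$

For $\zeta=\sqrt\eta,\sqrt\eta/2,\dots,\epsilon$ in turn, run a $\zeta$-sweep on every remaining segment. After a pass, (11) and Lemma 4.2 give $f^*-\hat f\le\zeta+9\epsilon$. So the hypothesis of Lemma 4.2 holds in every pass, and each sweep in cell $i$ costs $O(h_i)$. By Theorem 5.2 and (2), the $O(\log T)$ passes cost
$$\lesssim\kappa^{-k}\sum_ih_i\lesssim\eta^{k/2}\epsilon^{-2k}=O(\epsilon T).$$
Afterward, play the best point seen, which loses at most $10\epsilon$ per round.

**Step 3: Noisy payoffs.** On every segment, place arms $\epsilon$ apart, starting at the end nearer the origin. By (11) and Lemma 2.2(2), some arm is within $11\epsilon$ of optimal. The number of arms is
$$n\lesssim\eta^{-d/2}\kappa^{-k}\sqrt\eta/\epsilon=\eta^{k/2}\epsilon^{-2k-1}=O(\epsilon^2T).$$
On $n$ arms with unit Gaussian noise and bounded gaps, UCB has regret $O(\sqrt{nT\log T}+n)$ against the best arm (Lattimore & Szepesvári, 2020, Theorem 7.2). The total regret is therefore $\lesssim\epsilon T$. $\square$
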